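# SUPPORT BOUNDS IN AVERAGE REWARD POMDPS BY COUNTING EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Montúfar, Rauh and Ay that an average reward POMDP has an optimal memoryless policy whose support, on every set of observations, is bounded in terms of the number of compatible world states. Once suitable coordinates of a policy and its stationary distribution are held fixed, the stationarity equations and the reward are affine in the remaining ones. The theorem then follows by comparing the number of unknowns with the number of equations.

**Keywords:** POMDP, average reward, memoryless policy, support bound, balance equations

## 1 INTRODUCTION

A memoryless agent that cannot observe the state of the world may have to randomize in order to act optimally. Several works bound the amount of randomization that is needed (Montúfar et al., 2015; Montúfar & Rauh, 2017; Montúfar et al., 2019; Müller & Montúfar, 2022). Their bounds depend only on which states can produce which observations, so they restrict the search for a policy before the reward is known. The strongest of them, due to Montúfar et al. (2019), was obtained by constructing cones of policies on which the reward does not decrease. Our aim is to derive it directly from the equations that define a stationary distribution. Apart from basic facts about finite Markov chains, we use only that a consistent linear system with more unknowns than equations has a line of solutions.

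## 2 DEFINITIONS

Let $W$, $S$ and $A$ be finite sets, whose elements are called world states, sensor states and actions. In a POMDP $(W,S,A,\alpha,\beta,R)$, the world state $w$ produces the sensor state $s$ with probability $\beta(s|w)$. The agent then takes action $a$ with probability $\pi(a|s)$ and receives the reward $R(w,a)$, and the world moves to $w'$ with probability $\alpha(w'|w,a)$. The stochastic matrix $\pi$ is the *policy*. We write $\Delta_{S,A}$ for the set of policies and $\Delta_W$ for the set of distributions on $W$.

For $q\in\mathbb R^W$ and $\pi\in\mathbb R^{S\times A}$, consider the *balance equations*

$$q(w')=\sum_{w,s,a}q(w)\,\beta(s|w)\,\pi(a|s)\,\alpha(w'|w,a),\qquad w'\in W, \tag{1}$$

and the function

$$F(q,\pi)=\sum_{w,s,a}q(w)\,\beta(s|w)\,\pi(a|s)\,R(w,a). \tag{2}$$

A *stationary pair* is a solution of (1) in $\Delta_W\times\Delta_{S,A}$.

As in Montúfar et al. (2019), we assume that every policy induces an irreducible Markov chain on $W$. Their further assumption of aperiodicity will not be needed. Each policy $\pi$ then has a unique stationary distribution $p^\pi$, which is strictly positive, and its average reward is $\mathcal R(\pi)=F(p^\pi,\pi)$. A policy is *optimal* if it maximizes $\mathcal R$. Optimal policies exist, because $F$ is continuous and the stationary pairs form a nonempty compact set.

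The world states compatible with a set $S'\subseteq S$ are

$$W_{S'}=\{w\in W:\ \beta(s|w)>0\text{ for some }s\in S'\}.$$

## 3 SUPPORT BOUNDS FOR OPTIMAL POLICIES

Under full observability, one action per state suffices for optimality. The following result extends this to observations that are compatible with several states.

**Theorem 1** (Montúfar & Rauh, 2017, Theorem 1)**.** *Some optimal policy $\pi^*$ satisfies $|\operatorname{supp}\pi^*(\cdot|s)|\le|W_{\{s\}}|$ for every $s\in S$ with $W_{\{s\}}\neq\emptyset$.*

This is the case $|S'|=1$ of the theorem that we prove.

**Theorem 2** (Montúfar et al., 2019, Theorem 2)**.** *Some optimal policy $\pi^*$ satisfies*

$$\sum_{s\in S'}|\operatorname{supp}\pi^*(\cdot|s)|\le|W_{S'}|+|S'|-1\qquad\text{for all }S'\subseteq S\text{ with }W_{S'}\ne\emptyset. \tag{3}$$

The condition $W_{S'}\neq\emptyset$ is implicit in the original statement. The left side is always at least $|S'|$, so no policy satisfies the inequality when $W_{S'}$ is empty.

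The earlier proofs of both theorems have two stages. The first constructs a cone of improving policies. The second shows that this cone meets a low-dimensional face of the policy polytope (Montúfar & Rauh, 2017, Lemma 5). For Theorem 1, the cone comes from discounted value functions, and a limit in the discount factor gives the average reward case. For Theorem 2, it comes from three propositions on the convexity of sets of joint distributions and the images of cones (Montúfar et al., 2019, Propositions 5–7). Müller & Montúfar (2022, Proposition 7) give a short argument with rational functions, for discounted rewards, which covers only sensor states that identify the world state.

The proof below needs neither stage. It borrows two ideas. Cutting the optimization problem into pieces on which it is linear is the approach of Montúfar et al. (2015). They fix the policy at all ambiguous sensor states, and therefore obtain no bound at those states. Moving along a line until a coordinate vanishes is the usual way to reach a basic solution of a linear program. For linear programming in MDPs and the resulting bounds on randomization, see Manne (1960), Wagner (1960) and Ross (1989). Our contribution is the choice of the pieces: at the world states where the policy varies, we fix the stationary weights.

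## 4 FREEZING COORDINATES AND COUNTING EQUATIONS

*Proof of Theorem 2.* Subtract a constant from $R$ so that $\max\mathcal R=0$. If $\pi$ is a policy and $q\geq0$ is a nonzero solution of (1), then $q$ is a positive multiple of $p^\pi$. Hence

$$q>0\quad\text{and}\quad F(q,\pi)\le0,\quad\text{with }F(q,\pi)=0\text{ exactly when }\pi\text{ is optimal}. \tag{4}$$

Let $\pi^*$ be an optimal policy with the fewest nonzero entries, and let $p$ be its stationary distribution. Suppose that (3) fails for some $S'$, so that its left side $N$ is at least $|W_{S'}|+|S'|$.

*Freeze.* Declare the following coordinates of $(q,\pi)$ to be free:

$$q(w)\ \text{ for } w\notin W_{S'},\qquad\qquad \pi(a|s)\ \text{ for } s\in S' \text{ and } \pi^*(a|s)>0.$$

Freeze all other coordinates at their values in $(p,\pi^*)$. Whenever $q(w)$ and $\pi(a|s)$ are both free, we have $\beta(s|w)=0$. Therefore (1) and (2) are affine in the free coordinates.

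*Count.* There are $|W|-|W_{S'}|+N\ge|W|+|S'|$ free coordinates. Impose on them the $|W|$ equations (1) and the $|S'|$ equations $\sum_a\pi(a|s)=1$, $s\in S'$. One equation of (1) is redundant, because when the rows of $\pi$ sum to one, adding up (1) over $w'$ gives $\sum_{w'}q(w')=\sum_wq(w)$. So there are more unknowns than equations, and the solution set contains a line through $(p,\pi^*)$.

*Slide.* All free coordinates are positive at $(p,\pi^*)$. By (4), the restriction of $F$ to the line has a local maximum there, with value $0$. Being affine, it vanishes on the whole line. Move along the line in a direction in which some free coordinate decreases, and stop at the first point $(q,\pi)$ where a free coordinate is zero. Here $\pi$ is a policy and $q\ge0$. Also $q\neq0$, since $q=p$ on $W_{S'}$. By (4), $\pi$ is optimal and $q>0$, so the coordinate that vanished is an entry of $\pi$. The zeros of $\pi^*$ were frozen, so $\pi$ has fewer nonzero entries than $\pi^*$, a contradiction. $\square$

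This completes the proof of Theorems 1 and 2. We add that the same count applies without any assumption on the Markov chains.

**Proposition 3** (Arbitrary transition kernels)**.** *In any finite POMDP, irreducible or not, the maximum of $F$ over the stationary pairs is attained at a pair $(p,\pi^*)$ for which (3) holds.*

*Proof.* Shift $R$ so that the maximum is $0$. By scaling, $F(q,\pi)\le0$ whenever $\pi$ is a policy and $q\ge0$ solves (1). Choose a maximizing pair $(p,\pi^*)$ with the fewest nonzero coordinates in total, and put $C=\operatorname{supp}p$. Fix $S'$ with $W_{S'}\ne\emptyset$, and let $N$ be the left side of (3).

If $C\cap W_{S'}=\emptyset$, then the rows of $\pi^*$ indexed by $S'$ affect neither (1) nor (2) at $q=p$. By minimality each has a single nonzero entry, so $N=|S'|$ and (3) holds.

Otherwise, suppose that $N\ge|W_{S'}|+|S'|$. Freeze coordinates as before, and also freeze $q(w)=0$ for $w\notin C$. For $w'\notin C$, every term of (1) vanishes at $(p,\pi^*)$, and it remains zero because all zero coordinates are frozen. Thus $|C|+|S'|-1$ equations suffice, while $|C\setminus W_{S'}|+N\ge|C|+|S'|$ coordinates are free. As before, we obtain a line of solutions on which $F=0$, and slide to a nonnegative solution $(q,\pi)$ with an additional zero coordinate. We have $q\ne0$, since $q=p$ on $C\cap W_{S'}$. Normalizing $q$ gives a maximizing pair that contradicts minimality. $\square$

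In particular, Theorem 2 holds whenever each policy has a unique stationary distribution. It also holds for discounted rewards, for any $\alpha$, any start distribution $\mu$ and any discount factor $\gamma\in(0,1)$. To see this, let $P_\pi$ be the transition matrix of the world states under $\pi$, and apply Proposition 3 to the kernel $\gamma\alpha(w'|w,a)+(1-\gamma)\mu(w')$. For $p\in\Delta_W$, the balance equations become $p=\gamma pP_\pi+(1-\gamma)\mu$. Their only solution is $p=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P_\pi^t$, so $F(p,\pi)$ is $1-\gamma$ times the discounted reward.

## 5 DISCUSSION

The support bounds follow from a single count, with no value functions, improvement cones or limits of discounted problems. The count also explains each term of (3). The term $|W_{S'}|$ is the number of frozen stationary weights, $|S'|$ is the number of row normalizations, and $-1$ accounts for the redundant balance equation. Since $\pi^*$ is chosen before $S'$, one policy satisfies all the inequalities at once, and every optimal policy with the fewest nonzero entries will do.

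The argument relies on exact zeros of $\beta$. If these are replaced by small positive numbers, the frozen system acquires small bilinear terms. It would be interesting to see whether estimating those terms gives an equally direct treatment of approximately optimal policies.

## A ILLUSTRATION

We carry out the three steps for $W=A=\{1,2,3\}$ and $S=\{x,y\}$. States $1$ and $2$ are observed as $x$, and state $3$ as $y$. From states $1$ and $2$, an action $a\in\{1,2\}$ leads to state $3-a$ or state $3$ with equal probability, and action $3$ leads to state $3$. From state $3$, every action leads to a uniformly random state. The reward is $(-1)^{w+a}$ for $w,a\in\{1,2\}$ and zero otherwise.

Write $q_w=q(w)$ and $\pi_a=\pi(a|x)$. Omitting the redundant third balance equation, (1) and (2) read

$$q_1=\tfrac12(q_1+q_2)\pi_2+\tfrac13q_3,\qquad q_2=\tfrac12(q_1+q_2)\pi_1+\tfrac13q_3,\qquad F=(q_1-q_2)(\pi_1-\pi_2).$$

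On solutions, $F=-\tfrac12(q_1+q_2)(\pi_1-\pi_2)^2$. The policy that is uniform at $x$ and takes a fixed action at $y$ is therefore optimal, with $p=(\tfrac14,\tfrac14,\tfrac12)$. It violates (3) for $S'=\{x\}$.

Freezing $q_1=q_2=\tfrac14$ leaves four unknowns $q_3,\pi_1,\pi_2,\pi_3$, subject to the two balance equations and $\pi_1+\pi_2+\pi_3=1$. The solutions form the line

$$\pi(\cdot|x)=(t,\,t,\,1-2t),\qquad q_3=\tfrac34(1-t).$$

Sliding from $t=\tfrac13$ to $t=\tfrac12$, or to $t=0$, gives an optimal policy with at most two actions at $x$. Freezing $q_3$ as well would reduce the line to a point, which shows why the weights outside $W_{S'}$ must remain free.
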